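# Universality of Occupancy Polytopes and the Limits of Policy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy aggregation, an agent ranks a policy by the fraction of the state-action occupancy polytope that is no better for that agent. We ask whether the structure of a Markov decision process (MDP) yields better worst-case guarantees for these ranks than convexity alone. We show that every log-concave density on a polytope can be approximated, in total variation, by the distribution of returns in a two-action MDP whose set of attainable returns is exactly that polytope. Two tight bounds follow for every $\alpha\in[1/2,1)$. The largest fraction of the agents that can always be given quantile $\alpha$ is exactly $1-\alpha$, and $\alpha$-approval is NP-hard to approximate within any constant factor above $1-\alpha$. A random policy matches both bounds in expectation. In contrast, in fully connected MDPs the fraction is $(1-\alpha)^{1/3+o(1)}$ as $\alpha\to1$.

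## 1 Introduction

An AI system that acts for many people must follow one policy, although their reward functions differ and share no common scale. Alamdari, Ebadian and Procaccia [1] call this problem *policy aggregation* and approach it through social choice. They identify policies with points of the *state-action occupancy polytope* $\mathcal O$. An agent's *quantile* for a policy is the fraction of the volume of $\mathcal O$ on which the agent's return is no higher. The agent *$\alpha$-approves* the policy if this quantile is at least $\alpha$.

They prove that some policy always gives every agent quantile $1/e$, and that no larger constant works. Beyond $1/e$, some agents must therefore be left out. A uniformly random point of $\mathcal O$ is $\alpha$-approved by a $1-\alpha$ fraction of the agents in expectation, and one would hope to do better by consulting their preferences.

There is a geometric reason for this hope. The natural bad example for a general convex set of alternatives is a high-dimensional ball, in which a typical point is already nearly extreme. Occupancy polytopes look very different. Their simplest representatives are cubes and products of simplices, where making a random policy more decisive pushes its return much farther into the tails. This leads to our question: *Does the structure of an MDP allow stronger guarantees than convexity alone?*

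**Our approach.** Two objects govern an instance: the set of attainable return vectors, and the distribution that volume induces on it. Prescribing the set alone is easy, using one state and one action per vertex. The difficulty is to prescribe both. An MDP that spreads its volume as desired may also contain rare policies with exceptional returns, and a voting rule is free to choose them.

We construct a flow polytope that projects onto a given polytope $Q$ and also contains an *affine* copy of almost all of $Q$. The underlying network records the accumulated violation of the linear equations describing $Q$, but does not record which point of $Q$ is being produced. We then add choices that no agent cares about, which move nearly all the volume next to the affine copy.

**Our results.** Section 4 proves a universality theorem (Theorem 1). For every full-dimensional polytope $P$ and every log-concave density on it, some two-action MDP has return set exactly $P$ and return distribution arbitrarily close to that density. This holds for each discount factor in $(0,1)$ and for average reward. Every full-dimensional return distribution is log-concave, so the class cannot be enlarged.

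Section 5 studies how many agents can be given a high quantile. For $\alpha\in[1/2,1)$, the optimal guarantee is exactly a $1-\alpha$ fraction (Theorem 2). For example, no rule can promise the 90th percentile to more than 10% of the agents. The lower-bound instances of [1] are all *fully connected*, meaning that the next state is always uniformly random. In that class, we show that the optimal fraction is $(1-\alpha)^{1/3+o(1)}$ as $\alpha\to1$ (Theorem 3). Such instances therefore cannot establish Theorem 2 for $\alpha$ near $1$.

Section 6 concerns computation. Finding an exact $\alpha$-approval winner is known to be NP-hard for $\alpha>7/8$ [1]. For every $\alpha\in[1/2,1)$, we show that it is NP-hard to beat a random policy by any constant, even when some policy is approved by almost everyone (Theorem 4).

## 2 Related Work

The closest work is that of Alamdari et al. [1]. They build on the quantile shares of Babichenko et al. [3] and the volumetric veto core of Chaudhury et al. [4], and they obtain the constant $1/e$ from Grünbaum's inequality [10]. They also prove inapproximability for plurality, the case $\alpha=1$. We know of no earlier work that determines the optimal fraction of approvals, or the optimal approximation ratio, for $\alpha\in[1/2,1)$.

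Two recent papers consider related spaces of alternatives. Chooi et al. [5] study the proportional veto core when alternatives are weighted by an arbitrary distribution. Wojtowicz et al. [15] show that, for linear utilities and binary deployment decisions, the attainable welfare effects form a zonotope. The same holds for fully connected MDPs with two actions. Neither paper asks which distributions an MDP can induce.

Universality theorems are familiar in polyhedral combinatorics. Notably, De Loera and Onn [6] represent every rational polytope as a three-way transportation polytope. Their representation exploits the ability to impose marginal constraints. An MDP offers no such ability, because every combination of local choices is a feasible policy.

Several ingredients of our proofs are borrowed. Describing a polytope by its slacks is standard in the theory of extended formulations [16]. Networks whose vertices are partial sums of the columns of a constraint matrix come from dynamic programs for integer programming [9, 12]. Approximating log-concave densities by marginals of convex bodies is a standard device; see, e.g., [2]. The exponent $1/3$ comes from Lin's inequality for the logarithmic mean [11], combined with Cramér's exponential tilting. Our reduction starts from a theorem of Dinur et al. [7].

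## 3 Preliminaries

We write $[t]=\{1,\dots,t\}$ and use $|\cdot|$ for the Euclidean norm. Logarithms are natural. The uniform distribution on a polytope is taken within its affine hull. Two distributions are *$\epsilon$-close* if their total variation distance is at most $\epsilon$.

### 3.1 Multi-Objective MDPs

A multi-objective MDP (MOMDP) consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $\mathcal T(s,a,s')$, and a reward function $R_i:\mathcal S\times\mathcal A\to\mathbb R$ for each agent $i\in[n]$. Given a discount factor $\gamma\in(0,1)$ and an initial distribution $d_{\rm init}$, the occupancy polytope $\mathcal O$ is the set of $d\ge0$ satisfying

$$\sum_a d(s,a)=(1-\gamma)\,d_{\rm init}(s)+\gamma\sum_{s',a'}\mathcal T(s',a',s)\,d(s',a')\qquad\text{for all }s\in\mathcal S.\tag{1}$$

Summing these equations gives $\sum_{s,a}d(s,a)=1$. For average reward, $\mathcal O$ is defined by this normalization together with (1) at $\gamma=1$. All our results hold for each fixed $\gamma\in(0,1)$ and for average reward.

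Following [1], we identify policies with points $d\in\mathcal O$. The return of agent $i$ is $J_i(d)=\langle d,R_i\rangle$, and $J=(J_1,\dots,J_n)$. By the normalization, every affine function on $\mathcal O$ is the return of some reward function. We call $J(\mathcal O)$ the *return set*. The law of $J(X)$, for $X$ uniform on $\mathcal O$, is the *return distribution*.

### 3.2 Quantiles and Approval

Let $F_i(v)=\Pr[J_i(X)\le v]$. Agent $i$ *$\alpha$-approves* $d$ if $F_i(J_i(d))\ge\alpha$.

**Definition 1 (approval guarantee).** For a MOMDP $M$, let $\mathrm{app}_\alpha(M)$ be the largest fraction of the agents that $\alpha$-approve a single policy. Let $g(\alpha)=\inf_M\mathrm{app}_\alpha(M)$.

If $J_i$ is not constant, then $F_i$ is continuous and $F_i(J_i(X))$ is uniform on $[0,1]$. If $J_i$ is constant, agent $i$ approves every policy. Averaging over $X$ gives

$$g(\alpha)\ge1-\alpha.\tag{2}$$

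## 4 Occupancy Polytopes as a Universal Space of Alternatives

If the return set is full-dimensional, then the return distribution has a log-concave density, by Prékopa's theorem on marginals [13]. Our main result is an approximate converse.

**Theorem 1.** *Let $P\subset\mathbb R^n$ be an $n$-dimensional polytope, let $\mu$ be a distribution with a log-concave density that vanishes outside $P$, and let $\epsilon>0$. There is a MOMDP with $n$ agents and two actions whose return set is $P$ and whose return distribution is $\epsilon$-close to $\mu$.*

### 4.1 Cascades

It is convenient to work with polytopes that are built one coordinate at a time.

**Definition 2 (cascade).** Let $K_0$ be a point. For $s\in[S]$, let

$$K_s=\{(y,y_s): y\in K_{s-1},\ 0\le y_s\le\rho_s(y)\},$$

where the *bound* $\rho_s$ is an affine function that is nonnegative and not identically zero on $K_{s-1}$. We call the full-dimensional polytope $K_S\subset\mathbb R^S$ a *cascade*.

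A product of cascades is a cascade. Appending a coordinate with bound $\rho$ does not change which values the earlier coordinates can take. Under the uniform distribution, it multiplies their joint density by $\rho$, up to normalization.

**Lemma 1.** *For every cascade $K\subset\mathbb R^S$ and $\epsilon\in(0,1)$, there is an MDP with $S+1$ states and two actions, together with a linear map from $\mathcal O$ onto $K$, such that the image of the uniform distribution on $\mathcal O$ is $\epsilon$-close to uniform on $K$. For rational $K$, $\gamma$ and $\epsilon$, both can be computed in polynomial time.*

*Proof.* Put $\sigma_{s,0}(y)=y_s$ and $\sigma_{s,1}(y)=\rho_s(y)-y_s$. The affine form of Farkas' lemma gives coefficients $b_s,c_{r,a,s}\ge0$ with

$$\rho_s=b_s+\sum_{r<s}\ \sum_{a\in\{0,1\}}c_{r,a,s}\,\sigma_{r,a}.\tag{3}$$

Take states $[S]\cup\{\bot\}$ and actions $\{0,1\}$. For a small $\kappa>0$, set

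$$d_{\rm init}(s)=\frac{\kappa^sb_s}{1-\gamma},\qquad \mathcal T(r,a,s)=\frac{\kappa^{s-r}c_{r,a,s}}{\gamma}\quad(r<s).$$

All remaining probability goes to $\bot$, which is absorbing. Choose $\kappa$ small enough that these are valid distributions and that $m(y):=\sum_s\kappa^s\rho_s(y)\le\epsilon$ on $K$.

By (3) and induction on $s$, the nonnegative solutions of (1) at the states in $[S]$ are exactly $d(s,a)=\kappa^s\sigma_{s,a}(y)$ with $y\in K$. Given these, the equation at $\bot$ says that $d(\bot,0)+d(\bot,1)=1-m(y)$. Thus $\mathcal O$ is affinely isomorphic to

$$\{(y,w):y\in K,\ 0\le w\le1-m(y)\},$$

with $y_s=\kappa^{-s}d(s,0)$. The density of $y$ is proportional to $1-m(y)\in[1-\epsilon,1]$, so $y$ is $\epsilon$-close to uniform.

For average reward, the transitions $\gamma\mathcal T(s,a,s')+(1-\gamma)d_{\rm init}(s')$ give the same polytope. Finally, the coefficients in (3) and the maxima of the $\rho_s$ can be found by linear programming, so $\kappa$ can be chosen with polynomial bit length. ∎

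By a *network* we mean a finite directed acyclic multigraph with one source and one sink. Its *flow polytope* consists of the nonnegative source-to-sink flows of value one, and equals the convex hull of the source-to-sink paths.

If some flow is positive on every arc, then the flow polytope is affinely isomorphic to a cascade. To see this, visit the vertices other than the sink in topological order, and list all but one of the outgoing arcs of each. The flows on the listed arcs serve as coordinates. The bound for an arc is the inflow of its tail (one, at the source) minus the flow on the previously listed arcs with that tail. Flows that are positive on every arc correspond to interior points.

### 4.2 Embedding a Polytope in a Network

The next lemma is the heart of the construction. Its two conclusions will control the return set and the return distribution, respectively.

**Lemma 2.** *Let $Q\subset\mathbb R^D$ be a $D$-dimensional polytope and let $C\subset\operatorname{int}Q$ be nonempty and compact. There are a network with flow polytope $K$ and affine maps $J:\operatorname{aff}K\to\mathbb R^D$ and $L:\mathbb R^D\to\operatorname{aff}K$ such that*

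1. *$J(K)=Q$;*
2. *$J\circ L$ is the identity, and $L(p)$ is positive on every arc for all $p\in C$.*

*Proof.* Translate so that $0\in\operatorname{int}Q$.

**Slack coordinates.** By shrinking $Q$ slightly and perturbing its facets, choose rational vectors $u_1,\dots,u_m$ such that

$$Q'=\{p:\langle u_j,p\rangle\le1\text{ for all }j\in[m]\}$$

satisfies $C\subset\operatorname{int}Q'$ and $Q'\subset\operatorname{int}Q$. Repeating an inequality if necessary, assume $m\ge D+2$. Fix $\lambda\in(0,1)$ with $C\subset\lambda\operatorname{int}Q'$.

Since $Q'$ is bounded, the $u_j$ span $\mathbb R^D$, and there are rational $w_j>0$ with $\sum_jw_j=1$ and $\sum_jw_ju_j=0$. Define

$$x(p)=\big(w_j(1-\langle u_j,p\rangle)\big)_{j\in[m]}.$$

This affine map is injective, its coordinates sum to one, and $x(p)\ge0$ if and only if $p\in Q'$. Its image spans a rational subspace $W$ of dimension $D+1$ and equals $\{x\in W:\sum_jx_j=1\}$.

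Let $k=m-D-1\ge1$, and let $A$ be an integer $k\times m$ matrix with kernel $W$. Denote its columns by $a_j$, and put $c=\max_j|a_j|>0$. Since the image of $x(\cdot)$ is an affine space that misses the origin, there is also a linear map $B:\mathbb R^m\to\mathbb R^D$ with $Bx(p)=p$ for all $p$.

If $x\ge0$, $\sum_jx_j\le1$ and $Ax=0$, then $x=t\,x(p)$ for some $t\in[0,1]$ and $p\in Q'$. Hence $Bx=tp\in\operatorname{int}Q$. By compactness, there is $\delta>0$ such that

$$x\ge0,\quad\sum_jx_j\le1,\quad|Ax|\le\delta\quad\Longrightarrow\quad Bx\in Q.\tag{4}$$

**The network.** Let $N$ be large, $T=\lceil N^{3/2}\rceil$, and $Z=\{z\in\mathbb Z^k:|z|\le N\}$. The vertices are the source, the sink, and the pairs $(t,z)\in[T]\times Z$. There are three kinds of arcs, each with a label in $\mathbb R^D$.

- An *entry arc*, labeled $0$, goes from the source to each $(t,z)$.
- For each $j\in[m]$, a *step arc* of type $j$, labeled $Be_j/T$, leaves each $(t,z)$. It goes to $(t+1,z+a_j)$ if this is a vertex, and to the sink otherwise.
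- For each vertex $v$ of $Q$, a *direct arc*, labeled $v$, goes from the source to the sink.

Let $J$ map a flow to the flow-weighted sum of the labels.

**The image of the flow polytope.** Consider a source-to-sink path that starts with an entry arc, and let $\nu_j$ count its steps of type $j$. Then $\sum_j\nu_j\le T$. The path stays in $Z$ until its last step, so $|A\nu|\le2N+c$. For large $N$, (4) applies to $\nu/T$, and the total label $B\nu/T$ lies in $Q$. Therefore $J(K)\subseteq Q$, and the direct arcs give equality.

**The map $L$.** Define

$$\varphi(z)=(N+c)^2-|z|^2,\qquad\Phi=\sum_{z\in Z}\varphi(z),\qquad\beta=\lambda/\Phi.$$

For $z\in Z$ we have $\varphi(z)>0$ and $\varphi(z-a_j)\ge0$ for every $j$. Choose weights $\omega_v>0$ on the vertices of $Q$ with $\sum_v\omega_v=1$ and $\sum_v\omega_vv=0$.

Given $p\in\mathbb R^D$, write $x=x(p/\lambda)$ and

$$\xi(z)=\varphi(z)-\sum_{j:\,z-a_j\in Z}x_j\,\varphi(z-a_j).$$

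The flow $L(p)$ takes the following values:

- $\beta\varphi(z)x_j$ on the step arc of type $j$ leaving $(t,z)$;
- $\beta\varphi(z)$ on the entry arc to $(1,z)$, and $\beta\xi(z)$ on the entry arc to $(t,z)$ for $t>1$;
- $(1-I(p))\,\omega_v$ on the direct arc for $v$, where $I(p)$ is the total on the entry arcs.

These values are affine in $p$. The inflow and outflow at $(t,z)$ both equal $\beta\varphi(z)$, and the source emits one unit. The direct arcs contribute zero to $J$, so

$$J(L(p))=T\beta\Phi\cdot\frac{Bx}{T}=\lambda\,Bx(p/\lambda)=p.$$

**Positivity.** Let $p\in C$. Then every $x_j$ is positive, and so are the flows on step arcs. Since $Ax=0$ and $\sum_jx_j=1$, expanding the square gives

$$\sum_jx_j\varphi(z-a_j)=\varphi(z)-\sum_jx_j|a_j|^2.$$

It follows that

$$\xi(z)=\sum_jx_j|a_j|^2+\sum_{j:\,z-a_j\notin Z}x_j\,\varphi(z-a_j)>0,\tag{5}$$

so the flows on entry arcs are positive.

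The first sum in (5) is at most $c^2$. The second is at most $(N+c)^2-N^2=O(N)$. It is empty unless $|z|>N-c$, which holds for $O(N^{k-1})$ points of $Z$. Thus $\sum_{z\in Z}\xi(z)=O(N^k)$ uniformly over $p\in C$, whereas $\Phi=\Omega(N^{k+2})$. Consequently,

$$I(p)=\lambda+(T-1)\beta\sum_{z\in Z}\xi(z)=\lambda+O(T/N^2)<1$$

for large $N$. The flows on direct arcs are therefore positive too. Because a positive flow exists, $\operatorname{aff}K$ is the set of all signed flows of value one, and it contains $L(\mathbb R^D)$. ∎

### 4.3 Moving the Volume

**Lemma 3.** *For $P$, $\mu$ and $\epsilon$ as in Theorem 1, there are a cascade and an affine map from it onto $P$ under which the image of the uniform distribution is $\epsilon$-close to $\mu$.*

*Proof.* First suppose that $\mu$ is uniform on a $D$-dimensional polytope $Q$. Choose a compact $C\subset\operatorname{int}Q$ with $\mu(C)\ge1-\epsilon/2$. Apply Lemma 2, and regard $K$ as a cascade in $\mathbb R^S$.

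The vector $y-L(J(y))$ lies in the kernel of the linear part of $J$, which has dimension $r=S-D$. Let $h(y)\in\mathbb R^r$ be its coordinates in a basis of this kernel, scaled so that $|h_i|\le1/2$ on $K$. Then $y\mapsto(p,h)=(J(y),h(y))$ is an affine bijection. Since $L(C)$ is a compact subset of $\operatorname{int}K$, there is $\eta\in(0,1)$ such that, in these coordinates,

$$C\times[-\eta,\eta]^r\subseteq K\subseteq Q\times[-1,1]^r.\tag{6}$$

For every $i\in[r]$, append $M$ coordinates with bound $1+h_i$ and $M$ coordinates with bound $1-h_i$. Let $J$ ignore the new coordinates, so that its image remains $Q$.

Let $\nu_M$ be the distribution on $[-1,1]^r$ with density proportional to $\prod_i(1-h_i^2)^M$. Under the uniform distribution on the enlarged cascade, $(p,h)$ has the law $\mu\otimes\nu_M$ conditioned on $K$. As $M$ grows, $\nu_M$ concentrates at the origin. By (6), the conditioning event eventually has probability at least $1-\epsilon$. The law of $p$ is then $\epsilon$-close to $\mu$.

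Now let $\mu$ have density $e^{-V}$, with $V$ convex and possibly infinite. After a change on a null set, $V$ is lower semicontinuous, and hence is the supremum of countably many affine functions. Let $V_j$ be the maximum of the first $j$. By dominated convergence, $e^{-V_j}\to e^{-V}$ in $L^1(P)$. For an integer $b>\max(0,\max_PV_j)$, the set

$$Q=\{(p,w)\in P\times\mathbb R^b:0\le w_i\le1-V_j(p)/b\text{ for all }i\in[b]\}$$

is a full-dimensional polytope that projects onto $P$. Its marginal density is proportional to $(1-V_j/b)^b$, which tends to $e^{-V_j}$ uniformly on $P$ as $b\to\infty$. Choose $j$ and then $b$ so that this marginal is $\epsilon/2$-close to $\mu$. Apply the first case to $Q$ with error $\epsilon/2$, and project. ∎

*Proof of Theorem 1.* Apply Lemma 3 and then Lemma 1, each with error $\epsilon/2$. Each coordinate of the resulting affine map from $\mathcal O$ onto $P$ is the return of a reward function. ∎

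## 5 Fairness for a Fraction of the Agents

We now determine the approval guarantee, first for general MOMDPs and then, asymptotically, for fully connected ones.

### 5.1 General MOMDPs

Universality allows us to look for a bad instance among all log-concave densities on polytopes.

**Lemma 4.** *Let $\alpha\in[1/2,1)$ and $\epsilon>0$. There are a full-dimensional polytope $P\subset\mathbb R^D$, a distribution $\mu$ on $P$ with a log-concave density, vectors $\theta_1,\dots,\theta_n\in\mathbb R^D$, and a number $t$ such that*

1. *$\mu\{p:\langle\theta_i,p\rangle\le t\}<\alpha$ for every $i$;*
2. *every $p\in P$ satisfies $\langle\theta_i,p\rangle>t$ for at most $(1-\alpha+\epsilon)n$ indices $i$.*

*Proof.* Suppose first that $\alpha>1/2$. Let $G$ be standard normal, and choose $z>0$ with $\alpha-\epsilon/2<\Pr[G\le z]<\alpha$. Let $X$ and $U$ be uniform on the unit ball and the unit sphere of $\mathbb R^D$, respectively. Both $\sqrt D\,X_1$ and $\sqrt D\,U_1$ converge in law to $G$. For large $D$ and $t=z/\sqrt D$, we therefore have

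$$\Pr[X_1\le t]<\alpha,\qquad\Pr[U_1>t]<1-\alpha+\epsilon/2.$$

Since $t>0$, every $p$ in the ball satisfies $\Pr[\langle U,p\rangle>t]\le\Pr[U_1>t]$.

Empirical frequencies of halfspaces converge uniformly to their probabilities [14]. Hence some finite sample $\theta_1,\dots,\theta_n$ of $U$ satisfies property 2 on the whole ball. Let $\mu$ be uniform on a polytope $P$ inside the ball that contains almost all of its volume. Property 1 follows by rotational symmetry.

For $\alpha=1/2$, identify $\mathbb R^2$ with $\mathbb C$, and take an odd $n\ge3$ with $1/(2n)\le\epsilon$. Let $P$ be a square containing the unit disc. Let $\mu$ be supported on the disc, with density proportional to

$$2-|p|^2+\delta\operatorname{Re}(p^n).$$

For small $|\delta|$, this function is positive and concave on the disc. Since $\int_{-\pi/2}^{\pi/2}\cos(n\phi)\,d\phi=\pm2/n\ne0$, we can choose the sign of $\delta$ so that $\mu\{\operatorname{Re}p\le0\}<1/2$.

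Take $t=0$, and let the $\theta_i$ be the $n$th roots of unity. Property 1 follows from the $n$-fold symmetry of $\mu$. Property 2 holds because an open halfplane bounded by a line through the origin contains at most $(n+1)/2$ of the roots. ∎

**Theorem 2.** *For every $\alpha\in[1/2,1)$, we have $g(\alpha)=1-\alpha$. This holds even for MOMDPs with two actions.*

*Proof.* By (2), only the upper bound remains. Apply Theorem 1 to the pair $(P,\mu)$ of Lemma 4, obtaining reward functions $R^1,\dots,R^D$. Create $n$ agents with $R_i=\sum_j\theta_{i,j}R^j$.

If the error in Theorem 1 is small enough, property 1 gives $F_i(t)<\alpha$ for every $i$. An agent can then approve a policy only if its return exceeds $t$. The return set of $R^1,\dots,R^D$ is exactly $P$, so property 2 gives $\mathrm{app}_\alpha\le1-\alpha+\epsilon$. ∎

In particular, for $\delta\in(0,1/2]$, the highest quantile that can always be given to a $\delta$ fraction of the agents is $1-\delta$.

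### 5.2 Fully Connected MOMDPs

A MOMDP is *fully connected* if $\mathcal T(s,a,s')=1/|\mathcal S|$ for all $s,a,s'$ [1]. Let $g_{\rm fc}(\alpha)$ be the infimum of $\mathrm{app}_\alpha$ over such MOMDPs, with any numbers of states, actions and agents.

**Theorem 3.** *As $\alpha\to1$, we have $g_{\rm fc}(\alpha)=(1-\alpha)^{1/3+o(1)}$.*

In a fully connected MOMDP, the occupancy of each state is a positive constant. Hence $\mathcal O$ is affinely isomorphic to a product of probability simplices, whose points are the policies $\pi=(\pi_s)_{s\in\mathcal S}$. A return has the form $\sum_s\langle r_s,\pi_s\rangle$. We need the following estimate, which is proved in Appendix A.

**Lemma 5.** *Let $X$ be uniform on the probability simplex in $\mathbb R^\ell$, where $\ell\ge2$. Let $u\in\mathbb R^\ell$ satisfy $\frac1\ell\sum_ae^{u_a}=1$. Then $\mathbb E\,e^{\tau\langle u,X\rangle}\le1$ if either (i) $\tau=3$, or (ii) $\tau>0$ and $\tau(1+\max_au_a)\le\ell$.*

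*Proof of Theorem 3.* **Upper bound.** Take $S$ states and two actions, and write $y_s=\pi_s(0)-\pi_s(1)\in[-1,1]$. For each $\theta\in\{-1,1\}^S$, create an agent with return $\langle\theta,y\rangle$. All agents have the same approval threshold $t_S$. By the central limit theorem, $t_S/\sqrt S\to z_\alpha/\sqrt3$, where $z_\alpha$ is the standard normal $\alpha$-quantile.

For $\alpha>1/2$, Hoeffding's inequality shows that any fixed $y$ is approved by at most an $\exp(-t_S^2/(2S))$ fraction of the agents. Letting $S\to\infty$ gives

$$g_{\rm fc}(\alpha)\le e^{-z_\alpha^2/6}=(1-\alpha)^{1/3+o(1)}.$$

**A lottery over policies.** For the lower bound, we may assume $\ell=|\mathcal A|\ge2$. For $H\ge100$, put $b=2\log H$ and $\sigma=\sqrt{(b+2)H}$. When $\alpha$ is close to one, we can choose $H$ so that

$$3H-6\sigma=\log\frac1{1-\alpha}.\tag{7}$$

Let $k=\lceil\ell/H\rceil$. Independently in each state, draw $k$ independent uniform actions, and let $\pi_s$ be their empirical distribution. We show that every agent approves this random policy with probability at least $\frac34e^{-H-2\sigma}$. By (7), this equals $(1-\alpha)^{1/3+o(1)}$, so averaging over the agents will finish the proof.

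**Tilting the lottery.** Fix an agent with return $\sum_s\langle r_s,\pi_s\rangle$. For $\theta\ge0$, define

$$u_{s,a}=\theta r_s(a)-\log\Big(\frac1\ell\sum_{a'}e^{\theta r_s(a')}\Big),\qquad w(\pi)=k\sum_s\langle u_s,\pi_s\rangle.$$

In the *tilted* lottery, each draw at state $s$ equals $a$ with probability $e^{u_{s,a}}/\ell$. Its likelihood ratio with respect to the original lottery is $e^{w(\pi)}$. Writing $\psi(u)=ue^u-e^u+1\ge0$, the tilted mean of $w(\pi)$ is

$$\frac k\ell\sum_{s,a}\psi(u_{s,a}).\tag{8}$$

This quantity is continuous in $\theta$ and vanishes at $\theta=0$. As $\theta\to\infty$, it tends to $-\log p^*$, where $p^*$ is the original probability that every draw is a best action for the agent. If $p^*\ge e^{-H}$, we are done, because the agent approves an optimal policy. Otherwise, fix $\theta>0$ for which (8) equals $H$.

Each term then satisfies $\psi(u_{s,a})\le H\ell/k\le H^2$. Since $\psi(u)\ge e^u$ for $u\ge2$, we get $u_{s,a}\le b$. Moreover,

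$$u^2e^u\le(b+2)\psi(u)\qquad\text{for }u\le b,$$

because the right side minus the left side vanishes at zero and has derivative $ue^u(b-u)$. The tilted variance of $w(\pi)$ is therefore at most

$$\frac k\ell\sum_{s,a}u_{s,a}^2e^{u_{s,a}}\le(b+2)H=\sigma^2.$$

By Chebyshev's inequality, $|w(\pi)-H|\le2\sigma$ has tilted probability at least $3/4$. Under the original lottery, it follows that

$$\Pr[w(\pi)\ge H-2\sigma]\ge\tfrac34e^{-H-2\sigma}.\tag{9}$$

**Comparison with volume.** Lemma 5 applies in every state with $\tau=3k$. If $k=1$, we use case (i). If $k\ge2$, then $k\le2\ell/H$, so $3k(1+b)\le6(1+b)\ell/H\le\ell$ and we use case (ii).

For $X$ uniform on the product of simplices, independence now gives $\mathbb E\,e^{3w(X)}\le1$. By Markov's inequality and (7),

$$\Pr[w(X)>H-2\sigma]\le e^{-3H+6\sigma}=1-\alpha.$$

The function $w$ is a positive affine transformation of the agent's return. Hence the agent approves every policy with $w(\pi)\ge H-2\sigma$, and (9) gives the claimed probability. ∎

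## 6 Approximating $\alpha$-Approval

One can sample almost uniformly from a polytope in polynomial time [8]. For every fixed $\epsilon>0$, this gives a randomized algorithm whose policy is $\alpha$-approved by a $1-\alpha-\epsilon$ fraction of the agents in expectation. Theorem 2 says that substantially better policies need not exist. The next theorem says that they can be hard to find when they do.

**Theorem 4.** *Fix $\alpha\in[1/2,1)$, $\epsilon\in(0,\alpha/2)$, and either a rational discount factor in $(0,1)$ or average reward. Given a two-action MOMDP $M$ with rational data written in binary, it is NP-hard to distinguish*

$$\mathrm{app}_\alpha(M)\ge1-\epsilon\qquad\text{from}\qquad\mathrm{app}_\alpha(M)\le1-\alpha+\epsilon.$$

*Moreover, unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm always finds a policy whose $\alpha$-approval score is at least $1-\alpha+\epsilon$ times the optimum. The same holds for the expected score of a randomized algorithm, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

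The reduction starts from the instance behind Theorem 2. It adds a region of negligible volume in which almost all agents can receive a bonus, provided that a given hypergraph has a large independent set. The proof is in Appendix B.

## 7 Discussion

Our constructions leave room for better guarantees in restricted environments. The network in Lemma 2 has size exponential in the number of facets of the target polytope, and its depth grows with the accuracy. Lemma 1 uses stochastic transitions and rewards of widely varying magnitude. In particular, Theorem 4 does not retain the binary rewards of the exact hardness result in [1]. Theorem 3 shows that restrictions on the dynamics can matter a great deal, and it would be interesting to determine the approval guarantee for bounded horizons or deterministic transitions.

The range $1/e<\alpha<1/2$ also remains open. There, (2) and the results of [1] give $1-\alpha\le g(\alpha)<1$. Theorem 1 allows the search for bad instances in this range to be carried out entirely among log-concave densities on polytopes.

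## Appendix A: Proof of Lemma 5

**Case (i).** We use Lin's inequality [11] in the form

$$\frac{\sinh3h}{3h}\le\cosh^3h=\frac{\cosh3h+3\cosh h}{4}.$$

To verify it, compare the coefficients of $h^{2j}/(2j)!$, which are $9^j/(2j+1)$ and $(9^j+3)/4$. They agree for $j=0,1$, and the second is larger for $j\ge2$. Equivalently, for $U$ uniform on $[0,1]$,

$$\mathbb E\,e^{3(Uu_a+(1-U)u_{a'})}\le e^{3v},\qquad\text{where }e^v=\frac{e^{u_a}+e^{u_{a'}}}{2}.$$

Conditioned on the other coordinates of $X$, the pair $(X_a,X_{a'})$ is distributed as $(sU,s(1-U))$ for some $s\le1$. By concavity of $x\mapsto x^s$,

$$\mathbb E\,e^{3s(Uu_a+(1-U)u_{a'})}\le e^{3sv}.$$

Thus replacing $e^{u_a}$ and $e^{u_{a'}}$ by their average cannot decrease $\mathbb E\,e^{3\langle u,X\rangle}$. Repeatedly averaging the largest and smallest of the numbers $e^{u_a}$ makes all of them converge to one. The claim follows by continuity.

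**Case (ii).** Put $\delta=\tau/\ell$ and $b=\max_au_a\ge0$, so that $\delta(1+b)\le1$. Write $X=Y/\sum_aY_a$, where the $Y_a$ are independent standard exponentials. The sum is independent of $X$, so $\mathbb E[Y\mid X]=\ell X$. Jensen's inequality gives

$$\mathbb E\,e^{\tau\langle u,X\rangle}\le\mathbb E\,e^{\delta\langle u,Y\rangle}=\prod_a(1-\delta u_a)^{-1}.$$

Consider $f(v)=\delta(e^v-1)+\log(1-\delta v)$ for $v\le b$. We have $f(0)=0$, and $f'(v)$ has the sign of $(1-\delta v)e^v-1$. For $v\le0$, we have $(1-\delta v)e^v\le(1-v)e^v\le1$. For $0\le v\le b$, we have $(1-\delta v)e^v\ge(1-\delta v)(1+v)\ge1$. Hence $f\ge0$, and the product above is at most $\exp\big(\delta\sum_a(e^{u_a}-1)\big)=1$. ∎

## Appendix B: Proof of Theorem 4

A set of vertices in a hypergraph is *independent* if it contains no hyperedge. We use the following result. It is proved in [7] with vertex weights, which, as noted there, can be removed by duplicating vertices.

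**Theorem 5 (Dinur et al. [7]).** *For every $\eta\in(0,1/2)$ there is $k\ge3$ such that it is NP-hard to distinguish $k$-uniform hypergraphs $(V,E)$ with an independent set of size at least $(1-\eta)|V|$ from those in which every independent set has size at most $\eta|V|$.*

Fix $\eta=\epsilon/4$, and let $(V,E)$ be such a hypergraph, with $E\ne\emptyset$.

**A fixed base instance.** We claim that there are a rational cascade $K^0$, rational affine functions $f_1,\dots,f_n:K^0\to[-1,1]$, and a rational $\delta\in(0,(1-\alpha)/2)$ such that

- (a) $\Pr[f_i\le\delta]\le\alpha-3\delta$ under the uniform distribution, for every $i$;
- (b) at each point of $K^0$, at most $(1-\alpha+\eta)n$ of the $f_i$ are positive.

Apply Lemma 4 with error $\eta$, and then Lemma 3 with a sufficiently small error. After subtracting $t$ and rescaling, we obtain a cascade and affine functions $\tilde f_i$ that satisfy (b), $|\tilde f_i|\le1/2$, and $\Pr[\tilde f_i\le0]<\alpha$. By right-continuity, $\Pr[\tilde f_i\le3\delta]\le\alpha-4\delta$ for a small rational $\delta>0$.

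Now replace the coefficients in (3) by nearby positive rationals, obtaining a rational cascade $K^0$. Let $f_i$ be a close rational approximation of $\tilde f_i-\delta$. A cascade is the image of $[0,1]^S$ under the recursion $y_s=\pi_s\rho_s(y)$, so it varies continuously with these coefficients in Hausdorff distance. Since it is convex and full-dimensional, its uniform distribution varies continuously in total variation.

For a small enough perturbation, $f_i\le\delta$ implies $\tilde f_i\le3\delta$, which gives (a). Also, every $y\in K^0$ is so close to some point $\tilde y$ of the original cascade that $f_i(y)>0$ implies $\tilde f_i(\tilde y)>0$ for all $i$, which gives (b). This proves the claim. The base instance depends only on $\alpha$ and $\epsilon$.

**Construction of the MOMDP.** Build a second cascade $K^1$ as follows. Its first coordinate is $\tau\in[0,1]$. For each $e\in E$, use $k-1$ coordinates to split $\tau$ into nonnegative parts $(y_{e,v})_{v\in e}$. Finally, append $N=\lceil3k^2|E|^2/\delta^2\rceil$ coordinates with bound $1-\tau$. For $v\in V$, define the bonus

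$$G_v=3\Big(\tau-k\sum_{e\ni v}y_{e,v}\Big).$$

Apply Lemma 1 to $K^0\times K^1$ with error $\delta$. For each $(i,v)\in[n]\times V$, create an agent with return $f_i+G_v$. The construction takes polynomial time.

**Approval thresholds.** Under the uniform distribution on $K^1$, the density of $\tau$ is proportional to $\tau^{(k-1)|E|}(1-\tau)^N$. Hence $\mathbb E\,\tau\le k|E|/N$. Since $|G_v|\le3k|E|\tau$, Markov's inequality gives $\Pr[|G_v|>\delta]\le\delta$. Combining this with (a) and the error from Lemma 1, we obtain

$$F_{i,v}(0)\le(\alpha-3\delta)+2\delta<\alpha,\qquad F_{i,v}(2)\ge1-2\delta\ge\alpha.$$

A positive return is thus necessary for approval, and a return of at least $2$ is sufficient.

**Completeness.** Suppose that $I\subseteq V$ is independent and $|I|\ge(1-\eta)|V|$. Set $\tau=1$, and in each hyperedge assign all of $\tau$ to a vertex outside $I$. Then $G_v=3$ for every $v\in I$. Whichever point of $K^0$ we choose, each agent $(i,v)$ with $v\in I$ has return at least $2$. Hence $\mathrm{app}_\alpha\ge1-\eta$.

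**Soundness.** For any policy, the set $I^+=\{v:G_v>0\}$ is independent. Indeed, if it contained a hyperedge $e$, then all $k$ parts $y_{e,v}$ would be less than $\tau/k$, although they sum to $\tau$.

An approving agent $(i,v)$ must have $f_i>0$ or $v\in I^+$. By (b), the fraction of approving agents is at most

$$1-\alpha+\eta+|I^+|/|V|.\tag{10}$$

If every independent set has size at most $\eta|V|$, this is at most $1-\alpha+2\eta$. The first assertion follows.

**Approximation algorithms.** On a positive instance, a $(1-\alpha+\epsilon)$-approximation is approved by a fraction of at least

$$(1-\alpha+\epsilon)(1-\eta)\ge1-\alpha+3\eta.$$

By (10), it yields an independent set $I^+$ of size at least $2\eta|V|$. This set can be read off from the policy without computing any volume, and it cannot exist in a negative instance. Hence $\mathbf P=\mathbf{NP}$.

If the approximation guarantee holds only in expectation, then $\mathbb E|I^+|\ge2\eta|V|$, so $|I^+|>\eta|V|$ with probability at least $\eta$. A constant number of repetitions gives $\mathbf{NP}\subseteq\mathbf{BPP}$. ∎
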